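# FILL LOWER BOUNDS FOR INCOMPLETE CHOLESKY AND SPARSE ELIMINATION PRECONDITIONERS OF THE GCR METHOD

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A large sparse system $Ax=b$ of order $n$ is usually solved iteratively because Gaussian elimination creates fill. In the best symmetric ordering, the fill has order $n\log n$ for the five-point grid [7], and it has order $n^2$ for most graphs of large constant average degree [12]. An iterative method needs only a preconditioner $M$, and one hopes that $M$ can be much cheaper than an exact factorization.

The Generalized Conjugate Residual (GCR) method [4] may break down when the symmetric part of $A$ is indefinite. Yun [17] characterized this breakdown and proved that it cannot occur in the preconditioned method if $M=A-E$ satisfies
$$\|EA^{-1}\|\le \tfrac12. \tag{1.1}$$
He asked that $M$ be easily invertible, referred to the incomplete factorizations of [13], and noted that such an $M$ is hard to choose. One would like to improve his theorem in two ways: by weakening (1.1), and by showing that a cheap $M$ exists.

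For symmetric diagonally dominant positive definite matrices, cheap and accurate preconditioners do exist. There is always a permuted triangular $T$ with $O(n)$ nonzeros such that $T^TT$ is spectrally equivalent to $A$ [9]; see also [10]. The known negative results do not exclude this for other sparse matrices. The bounds in [7, 12] concern exact elimination, those in [11] are reductions between classes of systems, and those in [3] concern black-box access to $A$. Wathen [16] restricts the inertia of a symmetric splitting, but not its sparsity. We know of no earlier superlinear bound for a matrix with $O(n)$ nonzeros in which the ordering, pattern and values of the preconditioner are all free.

All matrices below are real and arithmetic is exact. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\kappa$ for the condition number, $\operatorname{nnz}$ for the number of nonzeros, and $[m]=\{1,\dots,m\}$. *Symbolic elimination* starts from the nonzero positions of $M$ and, for $k=1,\dots,n$, adds $(i,j)$ whenever $i,j>k$ and $(i,k),(k,j)$ are present. We let $\operatorname{fill}(M)$ be the least final number of positions over all row and column permutations. This is the usual storage count of a sparse direct solver, which ignores numerical cancellation.

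Our aim is to find the limits of both improvements. The constant in (1.1) can be raised to $1$ and no further. Our main results are two examples, for every $\varepsilon\in(0,1]$ and all large even $n$. Each has a bounded number of nonzeros per row and column and a condition number of order $n^\varepsilon$. The bound on the nonzeros and the constant $c>0$ depend only on $\varepsilon$.

**(I)** There is a symmetric positive definite $A$ for which every $M=T^TT$ that satisfies (1.1), with $T$ permuted triangular and otherwise arbitrary, has $\operatorname{nnz}(T)\ge cn^2$. For this family of matrices, keeping $wn\le cn^2$ entries improves the condition number by a factor of at most $O(w^\varepsilon)$. The fill bound extends to nonsymmetric LU preconditioners under either of two side conditions, stated in Theorem 4.2.

**(II)** There is a nonsingular $A$ for which every nonsingular $M$ with $\operatorname{fill}(M)<cn^2$ makes GCR break down on some right-hand side. No closeness of $M$ to $A$ is assumed, so no weakening of (1.1) can admit such an $M$.

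Both bounds are optimal up to the constant. They do not cover unrestricted products of two sparse triangular matrices, or preconditioners given by their inverses.

Section 2 gives the exact condition for the absence of breakdown. Section 3 contains the construction common to both examples. Result (I) is proved in Section 4 and result (II) in Section 5.

## 2. Preconditioners that exclude breakdown

Let $A$ and $M$ be nonsingular. Starting from $r_0=b-Ax_0$, the preconditioned GCR method computes $w_i=M^{-1}r_i$. It adds a combination of $p_0,\dots,p_{i-1}$ to $w_i$ to obtain $p_i$ with $Ap_i\perp Ap_j$ for $j<i$, and sets
$$\alpha_i=\frac{(r_i,Aw_i)}{(Ap_i,Ap_i)},\qquad x_{i+1}=x_i+\alpha_ip_i,\qquad r_{i+1}=r_i-\alpha_iAp_i .$$
If $p_0,\dots,p_i$ and $r_{i+1}$ are nonzero, then the breakdown $p_{i+1}=0$ occurs exactly when $\alpha_i=0$ [17, Theorems 2.5 and 2.6]. We call $M$ *safe* for $A$ if no $r_0$ leads to a breakdown. The following criterion is essentially the definiteness condition of [4].

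**THEOREM 2.1.** *A nonsingular $M$ is safe if and only if the form $(Ax,Mx)$ is positive or negative definite. This holds if $\|EA^{-1}\|\le1$, and the constant $1$ cannot be increased.*

*Proof.* If the form is definite and $r_i\ne0$, then $(r_i,Aw_i)=(Mw_i,Aw_i)\neq0$. If it is not definite, it vanishes at some $x\ne0$, and $r_0=Mx$ gives $\alpha_0=0$.

If $\|EA^{-1}\|\le 1$, then $\|Ax-Mx\|^2\le\|Ax\|^2$. Hence $2(Ax,Mx)\ge\|Mx\|^2>0$ for $x\neq0$. Finally, if $A$ is the plane rotation by a right angle and $M=tI$, the form vanishes identically, while $\|EA^{-1}\|=\sqrt{1+t^2}$. ∎

One dense triangle always suffices for safety.

**THEOREM 2.2.** *Every nonsingular $A$ has a safe preconditioner that is triangular after a column permutation.*

*Proof.* Write $A\Pi=LU$ with $\Pi$ a permutation and $L$ unit lower triangular. Put $\Lambda=\operatorname{diag}(t,t^2,\dots,t^n)$ and $M=\Lambda^{-1}U\Pi^T$. Then $AM^{-1}=L\Lambda$ is congruent to $\Lambda^{-1/2}L\Lambda^{1/2}$, which tends to $I$ as $t\to\infty$. ∎

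It is easy to defeat a particular rule for computing $M$.

**EXAMPLE 2.3.** Let $A_0$ be an irreducible singular M-matrix, such as the five-point test matrix of [17] shifted by its least real eigenvalue. Let $A=A_0+tI$ with $t>0$. Consider an incomplete factorization $M$ from [13], in any symmetric ordering, whose pattern contains that of $A$ and which discards some fill.

Then $N=M-A$ is nonnegative and nonzero, and its first row is zero. The same is true of its limit $N_0$ as $t\to0$, since the first $n-1$ pivots stay positive and off-diagonal terms do not cancel. Also $tA^{-1}\to yz^T$ with positive vectors $y,z$. Thus $tMA^{-1}\to (N_0y)z^T$. The vectors $N_0y$ and $z$ are independent, so the symmetric part of this limit has eigenvalues of both signs. There are finitely many orderings and patterns, so for small $t$ none of these factorizations is safe.

The rest of the paper treats preconditioners whose entries are chosen freely.

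## 3. Construction of the matrices

The matrices below have $n/2$ large singular values. Their dominant right singular subspace is close to one that has a sparse basis, but no sparse basis in echelon form, even approximately. The role of echelon forms is familiar from the encoding of low-density parity-check codes [14].

Fix $\varepsilon\in(0,1]$, put $\theta=\varepsilon/4$, and define $p\in(1,2)$ by $1/p-1/2=\theta$. A vector $z$ with at most $s$ nonzeros satisfies
$$\|z\|\le\|z\|_p\le s^\theta\|z\|. \tag{3.1}$$
From now on $c$ and $C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. We take $n=2m$ sufficiently large. The restriction of a vector $z$ to an index set $S$ is $z_S$.

For every even $D\ge4$ there is $\gamma_D>0$ such that, for all large $m$, some simple $D$-regular graph on $[m]$ has the following properties. Here $\Gamma(S)$ is the set of neighbors of $S$.

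(G1) If $|S|\le\gamma_Dm$, then $|\Gamma(S)\setminus S|\ge(D-3)|S|$.

(G2) If no edge joins $S$ and $S'$, then $|S|\,|S'|\le4m^2/D$.

Indeed, a random regular graph satisfies (G1) with probability tending to one [8, Theorem 4.16]. With probability tending to one its nontrivial eigenvalues have modulus at most $2\sqrt D$ [5], and the expander mixing lemma [8] then gives (G2).

Let $Y$ be a matrix with entries $0,\pm1$ whose columns are indexed by distinct vertices. We say that $Y$ *fits* the graph if each row can be assigned a vertex $v$ so that its support lies in $\{v\}\cup\Gamma(v)$, and rows assigned the same vertex have disjoint supports. Submatrices of $Y$ then fit as well. In an ordered set of rows, a nonzero entry is *repeated* if an earlier row has a nonzero in the same column. Put
$$t_D=\lceil28(D+1)^{p-1}\rceil .$$
Since $p<2$, we have $t_D/D\to0$ as $D\to\infty$.

The next lemma is a version of the restricted isometry property of expanders. That property is due to [2] for $p=1$; see [1, 6] for larger $p$.

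**LEMMA 3.1.** *Let $Y$ fit a $D$-regular graph satisfying* (G1).

(a) *Any $j\le\gamma_Dm$ rows, in any order, contain at most $3j$ repeated entries.*

(b) *If every row has at least $t_D$ nonzeros, then $\|zY\|_p\ge2\|z\|_p$ for every row vector $z$ with at most $\gamma_Dm$ nonzeros.*

*Proof.* (a) Let $S$ be the set of vertices assigned to these rows. The number of repeated entries is at most
$$(D+1)|S|-|S\cup\Gamma(S)|\le3|S|\le3j .$$

(b) Order the rows in the support of $z$ by decreasing $|z_i|$, and let row $i$ have $c_i$ repeated entries. Part (a) and summation by parts give $\sum c_i|z_i|^p\le3\|z\|_p^p$. Write $zY=y'+y''$, where $y''$ comes from the repeated entries. Each column has at most $D+1$ nonzeros, and at most one of them is not repeated. With $\Delta=(D+1)^{p-1}$ we obtain
$$\|y'\|_p^p\ge(t_D-3)\|z\|_p^p\ge25\Delta\|z\|_p^p,\qquad \|y''\|_p^p\le3\Delta\|z\|_p^p .$$
The claim follows because $25^{1/p}-3^{1/p}\ge2$. ∎

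We now fix the parameters in this order:

1. an even $d\ge200$ with $t_{2d}\le d/2$;
2. $\alpha=\min(\gamma_{2d}/8,\,1/20)$;
3. an even $D$ with $68\,t_D\le\alpha^2D$.

The degree $2d$ is used only in Section 5. Let $X$ be the adjacency matrix of a $D$-regular graph satisfying (G1) and (G2).

For $V,S\subseteq[m]$, put $V_S=\{v\in V:\Gamma(v)\subseteq S\}$. Call $S$ *admissible* for $V$ if each of its vertices has at least $t_D$ neighbors in $V_S$. Unions of admissible sets are admissible, so there is a largest one, denoted by $\operatorname{core}(V)$. It increases with $V$.

**LEMMA 3.2.** *If $|V|\ge\alpha m/2$, then $\operatorname{core}(V)$ omits at most $\alpha m/4$ vertices. For every $V$ and every row vector $z$ with at most $\gamma_Dm$ nonzeros,*
$$2\|z_{\operatorname{core}(V)}\|_p\le\|(zX)_V\|_p . \tag{3.2}$$

*Proof.* We use the usual pruning of an expander. Start with $S=[m]$ and repeatedly delete a vertex that has fewer than $t_D$ neighbors in $V_S$. Each deletion removes fewer than $t_D$ elements from $V_S$.

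Suppose that the number of deletions exceeds $16m/(\alpha D)$. When this first happens, that number is at most $17m/(\alpha D)$, so
$$|V_S|\ge\frac{\alpha m}2-\frac{17t_Dm}{\alpha D}\ge\frac{\alpha m}4 .$$
No edge joins $V_S$ to the deleted vertices, which contradicts (G2). The process therefore reaches an admissible set after at most $16m/(\alpha D)\le\alpha m/4$ deletions.

For $S=\operatorname{core}(V)$, the entries of $zX$ in $V_S$ involve only $z_S$. Lemma 3.1(b), applied to $X[S,V_S]$, gives (3.2). ∎

For $0<\delta\le1$, define
$$W=\begin{pmatrix}I+X^2&X\\X&I\end{pmatrix},\qquad Q=W^{-1}=\begin{pmatrix}I&-X\\-X&I+X^2\end{pmatrix},\qquad \Sigma_\delta=\begin{pmatrix}I&0\\0&\delta I\end{pmatrix}.$$
Both $W$ and $Q$ have norm at most $C$ and at most $C$ nonzeros in each row and column. If $g=(g_1,g_2)$ is a row vector and $gQ=(u,v)$, then
$$g_1=u+g_2X,\qquad g_2=v+uX. \tag{3.3}$$

The main lemma says that if $g$ is sparse and vanishes on a given large set, then $v$ controls most of $u$. Call $\mathcal A\subseteq[m]$ *large* if it omits at most $\alpha m/4$ elements.

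**LEMMA 3.3.** *Let $J\subseteq[n]$ with $|J|\ge\alpha n$. Let $\mathcal A\mapsto\mathcal B(\mathcal A)$ be an increasing map on subsets of $[m]$ such that $\mathcal B(\mathcal A)$ omits at most $\alpha m/2$ elements whenever $\mathcal A$ is large. Then there is a large $\mathcal A$ with the following property. If $g_J=0$, $\operatorname{nnz}(g)\le s\le\gamma_Dm/D$ and $gQ=(u,v)$, then*
$$\|u_{\mathcal A}\|\le Cs^\theta\|v_{\mathcal B(\mathcal A)}\| .$$

*Proof.* Write $J=J_1\cup(m+J_2)$ with $J_1,J_2\subseteq[m]$. If $|J_2|\ge\alpha m$, put $\mathcal C(\mathcal A)=J_2$. Otherwise $|J_1|\ge\alpha m$, and we put $\mathcal C(\mathcal A)=\operatorname{core}(J_1\cap\mathcal A)$. By Lemma 3.2, in both cases $|\mathcal C(\mathcal A)|\ge\alpha m$ when $\mathcal A$ is large. Hence the increasing map
$$\Phi(\mathcal A)=\operatorname{core}\bigl(\mathcal B(\mathcal A)\cap\mathcal C(\mathcal A)\bigr)$$
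takes large sets to large sets. Its iterates, started at $[m]$, decrease to a large fixed point $\mathcal A$. Write $\mathcal B,\mathcal C$ for the corresponding sets.

Both $u$ and $g_2$ have at most $Ds\le\gamma_Dm$ nonzeros. By (3.2) and (3.3),
$$2\|u_{\mathcal A}\|_p\le\|(uX)_{\mathcal B\cap\mathcal C}\|_p\le\|(g_2)_{\mathcal C}\|_p+\|v_{\mathcal B}\|_p .$$
In the first case $(g_2)_{\mathcal C}=0$. In the second case $g_1$ vanishes on $J_1$, so
$$2\|(g_2)_{\mathcal C}\|_p\le\|(g_2X)_{J_1\cap\mathcal A}\|_p=\|u_{J_1\cap\mathcal A}\|_p\le\|u_{\mathcal A}\|_p .$$
Thus $\|u_{\mathcal A}\|_p\le\|v_{\mathcal B}\|_p$ in both cases. Since $\operatorname{nnz}(v)\le(D^2+1)s$, the result follows from (3.1). ∎

## 4. Incomplete factorizations with arbitrary entries

Put $B_\delta=\Sigma_\delta W$. Its condition number lies between $c/\delta$ and $C/\delta$. We first show that no sparse triangular matrix improves it much.

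**THEOREM 4.1.** *Let $T$ be nonsingular and triangular after row and column permutations. If $\operatorname{nnz}(T)=wn$ with $w\le cn$, then*
$$\|TB_\delta^{-1}\|_F\,\|B_\delta T^{-1}\|_F\ge\frac{cn}{\delta w^\theta}.$$

*Proof.* Take an ordering in which $T$ is upper triangular, and let $J$ consist of the first $\lceil\alpha n\rceil$ columns. Call a row *exceptional* if it is among the first $\lceil\alpha n\rceil$ rows or has more than $w/\alpha$ nonzeros. There are at most $2\alpha n+1\le5\alpha m$ such rows. Let $\mathcal I$ be the set of the other rows. They all vanish on $J$.

Write $TQ=[P,R]$ with $n\times m$ blocks, so that $TB_\delta^{-1}=[P,\delta^{-1}R]$. For $c$ small enough, Lemma 3.3 applies to every row in $\mathcal I$, with $\mathcal B(\cdot)=[m]$. It gives a large set $\mathcal A$ such that
$$\|P[\mathcal I,\mathcal A]\|_F\le Cw^\theta\|R\|_F\le Cw^\theta\delta\|TB_\delta^{-1}\|_F .$$

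Consider the vectors of $\mathbb R^m$ that are supported on $\mathcal A$ and annihilated by the exceptional rows of $P$. They form a space of dimension
$$k\ge(1-\alpha/4-5\alpha)m\ge n/4 .$$
Let the columns of the $n\times k$ matrix $V$ be an orthonormal basis of this space, each extended by $m$ zeros. Then $\|TB_\delta^{-1}V\|_F\le\|P[\mathcal I,\mathcal A]\|_F$, and therefore
$$\frac n4\le\operatorname{tr}\bigl(V^T(B_\delta T^{-1})(TB_\delta^{-1})V\bigr)\le Cw^\theta\delta\,\|B_\delta T^{-1}\|_F\,\|TB_\delta^{-1}\|_F .\qquad∎$$

Now let
$$A=B_\delta^TB_\delta=W\Sigma_\delta^2W. \tag{4.1}$$
This matrix is symmetric positive definite and has at most $C$ nonzeros per row. Moreover $c\delta^{-2}\le\kappa(A)\le C\delta^{-2}$.

**THEOREM 4.2.** *Let $A$ be given by* (4.1). *Let $L$ and $U$ be any nonsingular lower and upper triangular matrices with $\operatorname{nnz}(U)=wn$ and $w\le cn$. Let $\Pi,\Pi'$ be permutation matrices, let $0\le\beta<1$, and write $E=A-M$.*

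(a) *If $M=\Pi^TU^TU\Pi$, then*
$$\frac{\lambda_{\max}(M^{-1}A)}{\lambda_{\min}(M^{-1}A)}\ge\frac{c\,\kappa(A)}{w^\varepsilon}.$$

(b) *If $M=\Pi^TLU\Pi$, $\|EA^{-1}\|\le\beta$ and $\|A^{-1}E\|\le\beta$, then $w^\varepsilon\ge c(1-\beta)^2\kappa(A)$. For symmetric $M$ the two norm conditions coincide.*

(c) *If $M=\Pi'LU\Pi$ and $\|EA^{-1}\|\le\beta$, then $w^\varepsilon\ge c\bigl((1-\beta)\kappa(A)/\kappa(L)\bigr)^2$.*

*Proof.* Write $B=B_\delta$. Since $w\ge1$, we have $w^{2\theta}\le w^\varepsilon$.

(a) Put $T=U\Pi$. The eigenvalue ratio equals $\kappa(TB^{-1})^2$, and Theorem 4.1 gives $\kappa(TB^{-1})\ge c/(\delta w^\theta)$.

(b) Put $G=B^{-T}MB^{-1}$. With $\rho$ denoting the spectral radius,
$$\|I-G\|^2=\rho(A^{-1}E^TA^{-1}E)\le\|EA^{-1}\|\,\|A^{-1}E\|\le\beta^2 .$$
After scaling the rows of $U$, we may assume that $L$ has unit diagonal. Define
$$y_i=\Pi^TL^{-T}e_i,\qquad z_i=u_{ii}\Pi^TU^{-1}e_i .$$
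Triangularity gives $y_i^TMy_i=z_i^TMz_i=u_{ii}$. Hence $u_{ii}>0$, and both $\|By_i\|^2$ and $\|Bz_i\|^2$ are at most $u_{ii}/(1-\beta)$.

Let $T=\operatorname{diag}(u_{ii}^{-1/2})U\Pi$. Row $i$ of $TB^{-1}$ is $u_{ii}^{-1/2}(By_i)^TG$, and column $i$ of $BT^{-1}$ is $u_{ii}^{-1/2}Bz_i$. Consequently
$$\|TB^{-1}\|_F\,\|BT^{-1}\|_F\le\frac{1+\beta}{1-\beta}\,n ,$$
and Theorem 4.1 gives the claim.

(c) We have $A=WB_{\delta^2}$. For $T=U\Pi$, the matrix
$$TB_{\delta^2}^{-1}=L^{-1}\Pi'^T(MA^{-1})W$$
has condition number at most $C\kappa(L)/(1-\beta)$. Apply Theorem 4.1 with $\delta^2$ in place of $\delta$. ∎

Take $\delta=n^{-\varepsilon/2}$, so that $\kappa(A)$ has order $n^\varepsilon$. Part (b) gives $\operatorname{nnz}(U)\ge cn^2$ for $\beta=1/2$, which proves (I). Any other fixed $\beta<1$ changes only the constant. Part (c) gives the same conclusion from (1.1), with arbitrary pivoting, provided that $\kappa(L)=O(\kappa(A)^{1/2})$, as holds for the exact Cholesky factor.

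## 5. Preconditioners applied by sparse elimination

We now assume only that $M$ is safe. Its entries may then differ arbitrarily in size, so our test vectors must avoid the uncontrolled entries exactly.

Take a $2d$-regular graph on $[m]$ satisfying (G1). Since $d$ is even, Petersen's 2-factor theorem splits its edges into two $d$-regular graphs. Let $F_0$ be the adjacency matrix of the first. Let $\Omega$ be a skew-symmetric matrix with entries $\pm1$ on the edges of the second and zeros elsewhere. Define
$$F=\begin{pmatrix}I+\Omega\\F_0\end{pmatrix},\qquad A=\begin{pmatrix}I+\Omega&0\\F_0&I\end{pmatrix}\Sigma_\delta W. \tag{5.1}$$
The matrix $A$ has at most $C$ nonzeros per row and column. Since $\|(I+\Omega)^{-1}\|\le1$, we have $c/\delta\le\kappa(A)\le C/\delta$.

The matrix $F$ fits the graph, with rows $v$ and $m+v$ assigned to $v$, and each of its rows has $d$ or $d+1$ nonzeros. If $f_a$ denotes column $a$ of $F$, then
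$$AQe_a=f_a,\qquad AQe_{m+b}=\delta e_{m+b}\qquad(a,b\in[m]). \tag{5.2}$$

We first show that small fill forces a large block of zeros. The argument is a directed form of the relation between fill and separators in [12].

**LEMMA 5.1.** *If $\operatorname{fill}(M)\le\alpha^2n^2/16$, then $M$ has a set of at least $\alpha n$ columns whose nonzeros lie in at most $3\alpha n$ rows.*

*Proof.* Take an optimal ordering, and draw an arc $j\to i$ when $M_{ij}\ne0$. If $i>j$ and there is a path from $j$ to $i$ whose interior vertices are less than $j$, then $(i,j)$ lies in the filled pattern [15]. Call $j$ *heavy* if column $j$ of this pattern has more than $\alpha n/4$ entries, and *light* otherwise. At most $\alpha n/4$ vertices are heavy. Put $s=\lceil\alpha n\rceil$, and let $G_j$ be the graph induced on the light vertices in $[j]$.

Suppose that some $G_j$ has a strong component with more than $s$ vertices, and take the least such $j$. That component contains $j$. Let $V$ be the set of vertices other than $j$ that are reachable from $j$ in $G_j$. An arc leaving $V$ ends at $j$, at a heavy vertex, or at a row of the filled column $j$. If there is no such $j$, let $V$ be the set of all light vertices.

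In both cases $|V|\ge s$, the graph induced on $V$ has strong components of size at most $s$, and the arcs leaving $V$ have at most $\alpha n/2+1$ endpoints. Order these components so that arcs between them point backward. Some initial union $J$ satisfies $s\le|J|<2s$. The columns in $J$ meet at most $2s+\alpha n/2+1\le3\alpha n$ rows. ∎

A sparse safe preconditioner cannot have such a block.

**THEOREM 5.2.** *Let $A$ be given by* (5.1) *and let $M$ be safe for $A$. Suppose that a set $J$ of at least $\alpha n$ columns of $M$ has all its nonzeros in at most $3\alpha n$ rows. Then*
$$\operatorname{nnz}(M)\ge cn\min\{n,\kappa(A)^{1/\varepsilon}\}.$$

*Proof.* Write $\operatorname{nnz}(M)=wn$, where $w\ge1$. We may assume that $w\le cn$ for a suitably small $c$. By Theorem 2.1, after a change of sign we may also assume that $(Ax,Mx)$ is positive definite.

Write $MQ=[P,R]$ with $n\times m$ blocks. Choose $s=Cw$ so that at most $\alpha m$ rows of $M$, and at most $\alpha m/4$ columns of $R$, have more than $s$ nonzeros. Our assumption on $w$ ensures that $s\le\min(\gamma_D/D,\gamma_{2d})\,m$. Let $K_0$ consist of these rows together with the rows that meet $J$. Then $|K_0|\le7\alpha m$.

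*Step 1: choice of rows.* Let $\mathcal A\subseteq[m]$. Consider the row sets $\mathcal I$, disjoint from $K_0$, such that every $i\in\mathcal I$ satisfies
$$i\in\operatorname{supp}f_a\subseteq\mathcal I\quad\text{for at least } d/2 \text{ indices } a\in\mathcal A. \tag{5.3}$$
Their union $\mathcal I(\mathcal A)$ has the same property and increases with $\mathcal A$. We claim that it omits at most $8\alpha m$ rows when $\mathcal A$ is large.

Remove $K_0$, and then remove rows violating (5.3) one at a time. Let $K_1$ be the set of further rows removed so far. Each of these rows of $F$ has at least $d/2$ entries in columns that lie outside $\mathcal A$ or meet an earlier removed row. At most $\alpha m/4$ of all these entries fail to be repeated. As long as $|K_1|\le\alpha m$, Lemma 3.1(a) applies and gives
$$\tfrac d2|K_1|\le3(|K_0|+|K_1|)+\alpha m/4 .$$
Since $d\ge200$, this implies $|K_1|\le\alpha m/4$. As $K_1$ grows one row at a time, it never exceeds this size. This proves the claim.

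*Step 2: choice of columns.* Let $\mathcal B(\mathcal A)$ be the set of $b\in[m]$ for which $Re_b$ has at most $s$ nonzeros and some $a(b)\in\mathcal A$ satisfies
$$m+b\in\operatorname{supp}f_{a(b)}\subseteq\mathcal I(\mathcal A)\cup\{m+b\}. \tag{5.4}$$
This set increases with $\mathcal A$.

Let $\mathcal A$ be large, and let $K$ be the complement of $\mathcal I(\mathcal A)$. If (5.4) cannot be met, then $m+b\in K$. Moreover, each of the $d$ entries in that row of $F$ lies in a column that is outside $\mathcal A$ or meets another row of $K$. By Lemma 3.1(a), the rows in $K$ contain at most $6|K|+\alpha m/4\le49\alpha m$ such entries. Hence (5.4) fails for at most $49\alpha m/d\le\alpha m/4$ indices $b$. Thus $\mathcal B(\mathcal A)$ omits at most $\alpha m/2$ indices.

*Step 3: consequences of sparsity.* Apply Lemma 3.3 to $J$ and this map $\mathcal B(\cdot)$. For the resulting set $\mathcal A$, write $\mathcal I=\mathcal I(\mathcal A)$, $\mathcal B=\mathcal B(\mathcal A)$, and
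$$\mathcal A_0=\{a\in\mathcal A:\operatorname{supp}f_a\subseteq\mathcal I\}.$$
The set $\mathcal A_0$ is nonempty by (5.3). Put
$$\hat P=P[\mathcal I,\mathcal A],\quad P_0=P[\mathcal I,\mathcal A_0],\quad \hat R=R[\mathcal I,\mathcal B],\quad \hat F=F[\mathcal I,\mathcal A_0],\quad \mu=\|\hat R\|_F .$$

The rows of $M$ in $\mathcal I$ vanish on $J$ and have at most $s$ nonzeros, so the estimate of Lemma 3.3 holds for each of them. The rows of $\hat F$ have at least $d/2\ge t_{2d}$ nonzeros, so Lemma 3.1(b) applies to each column of $\hat R$. Each column of $\hat F^T\hat R$ has at most $(d+1)s$ nonzeros. Using (3.1) and summing squares, we obtain
$$\|\hat P\|_F\le\tau\mu,\qquad \mu\le\tau\|\hat F^T\hat R\|_F,\qquad\text{where } \tau=Cw^\theta\ge1. \tag{5.5}$$

*Step 4: consequences of safety.* Define the test vectors
$$x_a=Qe_a\quad(a\in\mathcal A_0),\qquad z_b=Q(e_{m+b}-\delta e_{a(b)})\quad(b\in\mathcal B).$$
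By (5.2), $Ax_a=f_a$ and $Az_b=\delta h_b$, where $h_b=e_{m+b}-f_{a(b)}$. Entry $m+b$ of $h_b$ cancels. By (5.4), all these images are therefore supported on $\mathcal I$.

Let $H$ have columns $(h_b)_{\mathcal I}$, and let $Y$ be the $\mathcal A\times\mathcal B$ matrix with columns $e_{a(b)}$. The matrices $\hat F$, $H$ and $Y$ have entries $0,\pm1$ and at most $C$ nonzeros in each row and column. Their spectral norms are thus at most $C$.

The Gram matrix of the test vectors in the inner product $(Ax,Mx')+(Ax',Mx)$ has blocks
$$\begin{aligned}
G_{11}&=\hat F^TP_0+P_0^T\hat F,\\
G_{12}&=\hat F^T(\hat R-\delta\hat PY)+\delta P_0^TH,\\
G_{22}&=\delta H^T(\hat R-\delta\hat PY)+\delta(\hat R-\delta\hat PY)^TH .
\end{aligned}$$
Since $G_{11}$ is positive definite, $\hat P\ne0$, and so $\mu>0$ by (5.5). The first inequality in (5.5) also gives
$$\|G_{11}\|_F\le C\tau\mu,\qquad\|G_{22}\|_F\le C\delta\tau\mu,\qquad\|G_{12}-\hat F^T\hat R\|_F\le C\delta\tau\mu .$$

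Write the Gram blocks as $G_{ij}=Z_i^TZ_j$. Then
$$\|G_{12}\|_F^2=\operatorname{tr}(Z_1Z_1^TZ_2Z_2^T)\le\|G_{11}\|_F\|G_{22}\|_F .$$
It follows that $\|\hat F^T\hat R\|_F\le C\sqrt\delta\,\tau\mu$. The second inequality in (5.5) now yields $1\le C\tau^2\sqrt\delta$. Hence
$$\kappa(A)\le C/\delta\le Cw^{4\theta}=Cw^\varepsilon .\qquad∎$$

Theorem 5.2 applies directly to every matrix that, after permutations, is block triangular with diagonal blocks of order at most $\alpha n$. Together with Lemma 5.1 it gives (II).

**THEOREM 5.3.** *Let $A$ be given by* (5.1) *with $\delta=n^{-\varepsilon}$, so that $\kappa(A)\le Cn^\varepsilon$. For every nonsingular $M$ with $\operatorname{fill}(M)<cn^2$, there is a right-hand side $b\neq0$ for which the preconditioned GCR method, started at $x_0=0$, has $r_1=b$ and $p_1=0$.*

*Proof.* Suppose that $M$ is safe. Either $\operatorname{fill}(M)>\alpha^2n^2/16$, or Lemma 5.1 and Theorem 5.2 give $\operatorname{fill}(M)\ge\operatorname{nnz}(M)\ge cn^2$. So, for $c$ small enough, the given $M$ is not safe. By Theorem 2.1 there is $x\ne0$ with $(Ax,Mx)=0$. Take $b=Mx$. ∎

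By Theorem 2.2, fill $n(n+1)/2$ always suffices, so the order $n^2$ is exact. The constants in our construction are poor, and the results are asymptotic.

The restrictions on the form of $M$ matter. The choice $M^{-1}=A^T$ is safe for every nonsingular $A$ and is as cheap to apply as $A$, although it squares the condition number. For the matrix (5.1), the preconditioner $\Sigma_tW$ is safe for small $t>0$. Indeed, if $Wx$ has blocks $u$ and $v$, its form is $\|u\|^2+t(F_0u,v)+t\delta\|v\|^2$. This preconditioner has two sparse triangular factors, owing to exact cancellation, so symbolic fill cannot be replaced by the numerical count in Theorem 5.3. We have not determined whether some other sparse matrix has no safe preconditioner of the form $\Pi'LU\Pi$ with sparse but otherwise unrestricted factors.
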